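\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{experiment}{Experiment}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\def\E{\mathbb E}
\def\prob{\mathbb P}
\def\cG{\mathcal G}
\def\cY{\mathcal Y}
\def\Adv{\mathrm{Adv}}
\def\Log{\mathrm{Log}}
\def\Sq{\mathrm{Sq}}
\def\kl{\mathrm{kl}}
\def\TP{\mathrm{TP}}
\def\FP{\mathrm{FP}}
\def\FN{\mathrm{FN}}
\def\TN{\mathrm{TN}}

\title{What a black-box audit can certify about\\ membership privacy in generative models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Membership inference attacks bound the privacy risk of a generative model from below, but a data owner needs a bound from above. Xu et al.\ proposed such certificates for low-dimensional queries and left the high-dimensional case open. We characterize what can be certified in any dimension, when the training set is a random subset of $N$ records and the audit must be valid for every training algorithm. The deciding quantity is the log-loss regret of a \emph{student} that learns to imitate the model from the released samples.

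First, the regret of any student gives a certificate against all adversaries. Second, this certificate is optimal for \emph{every} training algorithm. Against adversaries who learn each membership after predicting it, no audit with $T$ black-box retrainings beats the best student, apart from an additive $O(\log(T+2)/N)$ and, for the mean squared individual risk, a factor $1.39$. Against adversaries who learn no memberships, we find the exact threshold at which certification becomes impossible. If the model holds $o(N)$ information about its training set, we also find the best asymptotic certificate for every continuous confusion-matrix metric. Third, on finite spaces with $B$-bit models, every audit of the first kind that uses $T$ independent shadow models is matched, up to the same losses, by a student learned from $O(T^2B)$ shadow models. This order is necessary. The optimal students need not be computationally efficient.
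\end{abstract}

\section{Introduction}

Many generative models used for data sharing are trained without differential privacy. Their privacy is judged afterwards by running attacks on them. A successful attack proves that a model leaks, but a failed attack says little about the next one. \citet{xu} therefore asked for a \emph{certificate}: an upper bound on the success of the optimal adversary, computed for a model that has already been trained. Their framework, MACE, estimates the advantage of the Bayes optimal classifier that sees one chosen query. It relies on density estimation, and they leave a meaningful certificate for high-dimensional queries as an open problem. This case matters because the recipient of a synthetic dataset sees all of it.

Their motivating example shows what is at stake. \textit{A hospital has fitted a generator to patient images. It must choose between publishing the weights and publishing samples, decide how many samples to publish, and tell a regulator what the best attack could achieve.} Suppose the hospital can inspect the model and retrain it, but has no theorem about the training algorithm. What is the strongest statement it can justify?

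We answer this question in terms of distillation. Train a second model, the student, on the synthetic samples as they arrive, without telling it which records were used for training. Add up the excess log loss that it incurs on each new sample, relative to the generator. This total, the student's regret, bounds the success of every adversary. Our main result is the converse: \emph{an audit that is valid for all training algorithms can certify low leakage only when some student has low regret.}

Throughout, the training set is a random subset of a pool of $N$ records, and risks are averages over the pool. We prove the following.
\begin{itemize}
\item \textbf{A certificate in any dimension} (Theorem~\ref{thm:cert}). It needs the likelihood of the release under the generator and under the student. It holds in finite samples and covers all the generalized metrics of MACE.
\item \textbf{Optimality for every training algorithm} (Theorem~\ref{thm:opt}). An audit may see the weights, the training set and $T$ adaptive retrainings, though not the training coins. If it covers adversaries who know some other memberships, it improves on the best student by at most $O(\log(T+2)/N)$ in log score. For the mean squared individual risk it gains at most a further factor $2\log2<1.39$.
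\item \textbf{A sharp threshold} (Theorem~\ref{thm:gen}, Corollary~\ref{cor}). Even against adversaries who know no memberships, $e^{o(N)}$ retrainings cannot rule out a perfect attack once the best regret per record exceeds the entropy of one membership bit. Below that level distillation does rule it out. For models that hold $o(N)$ information about the training set, distillation is asymptotically optimal for every continuous generalized metric.
\item \textbf{Source code need not help} (Theorem~\ref{thm:code}). Under the decisional Diffie--Hellman assumption, every efficient training algorithm has an implementation on which the asymptotic log-score bound also binds efficient audits that see the code and the coins.
\item \textbf{Audits yield students} (Theorems~\ref{thm:learn} and~\ref{thm:tight}). On finite spaces with $B$-bit models, each log-score or square-score audit with $T$ independent shadow models is matched, up to the losses above, by a student learned from $O(T^2B)$ shadow models. One learning rule works for all training algorithms. The order $T^2B$ cannot be improved.
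\end{itemize}
The first item applies a known change-of-measure argument. The converses are the new contribution.

\section{Background}

\subsection{Notation}
\begin{itemize}
\item The pool $z_1,\dots,z_N$ is fixed and public. The membership vector $b\in\{-1,1\}^N$ has independent coordinates with $\prob(b_i=1)=p\in(0,1)$. The training set is $S=\{i:b_i=1\}$.
\item $P$ is the law of $b$, and $h(b)=\log(1/P(b))$. Logarithms are natural. We write $H(p)$ for the binary entropy and $\kl(u,p)$ for the binary relative entropy.
\item A \emph{trainer} is a Markov kernel $A$ from membership vectors to a model space $\cG$.
\item Given a model $g$, the \emph{release} $Y\in\cY$ has a known density $K(y|g)$ with respect to a fixed $\sigma$-finite measure. All spaces are standard Borel.
\end{itemize}
For $m$ synthetic samples, $K(y|g)=\prod_{j\le m}g(y_j)$. For publication of finite-precision weights, $K(y|g)=\mathbb I(y=g)$.

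\subsection{The attack experiment}
\begin{experiment}\label{exp}
Fix a trainer $A$ and an adversary.
\begin{enumerate}
\item Draw $b\sim P$, then $G\sim A(\cdot|b)$, then $Y\sim K(\cdot|G)$. The adversary receives $Y$.
\item For $i=1,\dots,N$, the adversary makes a prediction about $b_i$ and is then told $b_i$.
\end{enumerate}
The adversary is \emph{label-free} if it ignores the memberships it is told.
\end{experiment}
Adversaries may be randomized, have unlimited computation, and depend on $A$ and the pool. Thus every query computed from the release is covered. The revealed labels play the role of the labelled sample on which MACE fits its classifier. MACE treats $S$ as fixed. We draw it at random, since an unrestricted adversary could otherwise have $S$ built in. The design follows one-run auditing \citep{snj} and its adaptive version \citep{ksl}.

\subsection{Scores}
We measure an adversary's success in three ways.
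\begin{itemize}
\item If it predicts distributions $q_i$ on $\{-1,1\}$, its \emph{log score} is $\Log=\frac1N\log\big(\prod_iq_i(b_i)/P(b)\big)$.
\item If it predicts numbers $f_i\in[-1,1]$, its \emph{square score} is $\Sq=1-\frac1N\sum_i(b_i-f_i)^2$. We use this score only when $p=1/2$.
\item If it makes guesses $w_i\in\{-1,1\}$, let $c(w,b)=(\TP,\FP,\FN,\TN)$ be its confusion matrix, normalized to sum to one. A \emph{generalized metric} is any function $\ell(c)$. This includes the linear-fractional metrics of MACE and the advantage $\Adv=2(\TP+\TN)-1$.
\end{itemize}
For $f_i^*=\E[b_i\mid Y,b_{<i}]$, the number $|f_i^*|$ is MACE's individual privacy risk with everything the adversary sees taken as the query. The optimal expected advantage is $\frac1N\sum_i\E|f_i^*|$. The optimal expected square score is $\frac1N\sum_i\E|f_i^*|^2$, the mean squared individual risk.

\subsection{Audits}
\begin{definition}
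An \emph{audit with $T$ runs} is a randomized procedure that receives $(b,G,Y)$. It calls the trainer $T$ more times on membership vectors chosen adaptively, sees the resulting models, and outputs $C\in[-\infty,\infty]$. It is \emph{$\delta$-valid} for a score if
\[
\prob(\text{score}>C)\le\delta\quad\text{for every trainer and every adversary.}
\]
It is a \emph{shadow-model audit} if the $T$ vectors are fresh independent draws from $P$.
\end{definition}
The probability is over Experiment~\ref{exp} and the audit. The audit does not see the trainer's coins, and the adversary does not see the audit. We place no limit on the audit's computation. It may also be designed with one trainer in mind, provided that it is valid for all of them.

\subsection{Limitations of current approaches}
Shadow-model attacks \citep{shokri} and privacy audits \citep{snj} give lower bounds on risk. Upper bounds that depend on the release size are known for particular trainers: GANs under generalization assumptions \citep{lin}, linear generators \citep{pierquin}, and noisy gradient descent under regularity conditions \citep{min}. PAC privacy \citep{xiao} treats black-box algorithms by adding noise until a mutual information bound holds. On the negative side, black-box tests of differential privacy \citep{gilbert} and of stability \citep{kim} are known to have limited power. To our knowledge, no earlier work identifies the best membership certificate available for a given trainer, or shows that one form of certificate matches all others.

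\section{The Distillation Certificate}

\begin{definition}
A \emph{student} is a probability density $\pi$ on $\cY$. It may be random, but is independent of $(b,G,Y)$. Its \emph{regret} is
\[
r_\pi=\log\frac{K(Y|G)}{\pi(Y)}.
\]
The \emph{Bayes student} $\pi_A$ is the marginal density of $Y$ under the trainer $A$. Its regret is denoted $r_A$.
\end{definition}
Any online learner defines a student through $\pi(y)=\prod_j\pi_j(y_j|y_{<j})$. It may use the entire pool and any number of shadow models. The Bayes student is the best one, since $\prob(r_\pi<r_A-t)\le e^{-t}$ by Markov's inequality. Its expected regret is $I(G;Y)$.

\begin{thm}\label{thm:cert}
Let $\pi$ be a student and $\rho=(r_\pi+\log(1/\delta))/N$. For every trainer and adversary, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item $\Log\le\min\{\rho,\,h(b)/N\}$.
\item $\Sq\le\min\{2\rho,\,1\}$, when $p=1/2$.
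\item $J_p(c)\le\rho+2\log(N+1)/N$, where $c$ is the adversary's confusion matrix and
\[
J_p(c)=(\TP+\FP)\,\kl\Big(\frac{\TP}{\TP+\FP},p\Big)+(\FN+\TN)\,\kl\Big(\frac{\FN}{\FN+\TN},p\Big).
\]
\end{enumerate}
\end{thm}
\begin{proof}
Appendix~\ref{pf:cert}.
\end{proof}
Terms of $J_p$ with zero weight are zero, which makes $J_p$ continuous and convex. For $p=1/2$, convexity gives $J_p(c)\ge\varphi(\Adv)$, where $\varphi(\alpha)=\kl(\frac{1+\alpha}2,\frac12)\ge\alpha^2/2$.

The proof uses the single-draw form \citep{blanchard} of the PAC-Bayes inequality \citep{mcallester}, in the spirit of conditional mutual information bounds \citep{sz}. Scoring a learner sequentially is the prequential principle of \citet{dawid}. \citet{finzi} use the cumulative divergence between a teacher and a student to measure the information in a model.

\begin{algo}[Certificate for a synthetic dataset]\label{alg}
Choose an online learner without looking at $b$ or $G$.
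\begin{enumerate}
\item Set $r=0$. For $j=1,\dots,m$, draw $Y_j\sim G$, add $\log G(Y_j)-\log\pi_j(Y_j|Y_{<j})$ to $r$, and update the learner on $Y_j$.
\item Output the supremum of $\ell(c)$ over confusion matrices with $\TP+\FN=|S|/N$ and $NJ_p(c)\le r+\log((N+1)^2/\delta)$.
\end{enumerate}
\end{algo}

\begin{remark}
The size $m$ may be chosen while the algorithm runs, by using $\delta/(m(m+1))$ and a union bound. For a GAN with Gaussian output noise, append the latent vector to each sample. The likelihood is then explicit and the student solves a regression problem. The certificate remains valid when the latent vectors are withheld.
\end{remark}

\section{Optimality of the Certificate}

The regret measures everything that the release reveals about the model, including the effects of initialization and other training noise. Much of this may have nothing to do with membership. One might expect that an audit with many retrainings could discount it. We show that it cannot. For $\eta\in(0,1)$, put
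\[
\Lambda=\log\frac{8(T+1)^2}{\eta^2}.
\]

\subsection{For the log and square scores}
Define $\psi(b,r)=\frac1N\min\{r-\Lambda,\ h(b)-\log2\}$ for the log score. For the square score, let $\psi$ be the same expression divided by $\log2$.

\begin{thm}\label{thm:opt}
Consider any audit with $T$ runs that is $\delta$-valid for the log score, or for the square score with $p=1/2$. For every trainer $A$,
\[
\prob\big(C\ge\psi(b,r_A)\big)\ge1-\delta-\eta.
\]
\end{thm}
\begin{proof}
Appendix~\ref{pf:opt}.
\end{proof}
Let $C^*$ be the certificate of Theorem~\ref{thm:cert} for the Bayes student. On the event in Theorem~\ref{thm:opt},
\begin{equation}\label{eq:compare}
C^*\le C+\frac{\Lambda+\log(1/\delta)}N\ \ \text{(log score)},\qquad
C^*\le(2\log2)\,C+\frac{2(\Lambda+\log(1/\delta))}N\ \ \text{(square score)}.
\end{equation}
For the root mean square of the individual risks, the factor is $\sqrt{2\log2}<1.18$.

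The theorem does not assert that $A$ itself leaks this much. The proof replaces the coins of $A$ by a fixed random function of the training set and a short seed. The audit cannot notice the change, but the training noise has become a random code for $b$ in the sense of \citet{shannon}. That an algorithm's coins can carry a hidden message is an old idea in cryptography \citep{simmons,bpr}. Here the capacity of that channel matches the certificate.

\subsection{For the generalized metrics}
We now ask the audit to cover only label-free adversaries. Let $W\in\{-1,1\}^N$ be a noisy copy of $b$, drawn from any kernel $V(\cdot|b)$ independently of everything else. Put
\[
\iota=\log\frac{\prob(b\mid G,W)}{P(b)}.
\]
If the regret exceeds $\iota$ by $\Lambda$, then the audit must allow for an adversary that guesses as well as $W$ does.

\begin{thm}\label{thm:gen}
Consider any audit with $T$ runs that is $\delta$-valid for a generalized metric $\ell$ against label-free adversaries. For every trainer $A$ and every kernel $V$,
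\[
\prob\big(C<\ell(c(W,b))\ \text{ and }\ r_A\ge\iota+\Lambda\big)\le\delta+\eta.
\]
In particular, for $\ell=\Adv$ and $W=b$, we have $\prob(C<1\text{ and }r_A\ge h(b)+\Lambda)\le\delta+\eta$.
\end{thm}
\begin{proof}
Appendix~\ref{pf:gen}. It uses coding with a state known to the sender \citep{gp}, in the one-shot form of \citet{li}.
\end{proof}

Now fix $p$ and $\delta$, and consider a sequence of pools, releases and trainers with $N\to\infty$. We call $v$ the \emph{certifiable value} of a score if two conditions hold for all $\epsilon>0$:
\begin{itemize}
\item some $\delta$-valid audit has $\prob(C\le v+\epsilon)\to1$;
\item every $\delta$-valid audit with $\log(T+1)=o(N)$ has $\limsup\prob(C<v-\epsilon)\le\delta$.
\end{itemize}

\begin{coro}\label{cor}
Suppose that $r_A/N\to\kappa\in(0,\infty)$ in probability.
\begin{enumerate}
\item The certifiable value of the log score is $\min\{\kappa,H(p)\}$.
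\item If $\kappa>H(p)$, the certifiable value of the advantage is $1$, even against label-free adversaries. If $\kappa<H(p)$, distillation certifies an advantage bounded away from $1$ with probability tending to one.
\item Suppose also that $I(b;G)=o(N)$, and that $\ell$ is continuous near $\{\TP+\FN=p\}$. Then the certifiable value of $\ell$, against all adversaries or only label-free ones, is
\[
\ell^*(\kappa)=\max\{\ell(c):\TP+\FN=p,\ J_p(c)\le\kappa\}.
\]
\end{enumerate}
In each case the Bayes student attains the value.
\end{coro}
\begin{proof}
Appendix~\ref{pf:cor}.
\end{proof}
Part 3 covers $\varepsilon$-differentially private trainers with $\varepsilon\to0$, since $I(b;G)\le\sum_iI(b_i;G|b_{-i})\le N\varepsilon$.

\begin{remark}
The information condition in part 3 cannot be dropped. Let $p=1/2$ and let the trainer publish the $N/2$ products $b_{2j-1}b_{2j}$, so that $\kappa=\frac12\log2$. An audit can check that $G$ equals these products. Given the products, the pairs have independent uniform signs. By Hoeffding's inequality the audit may then certify $\Adv\le2\sqrt{\log(1/\delta)/N}$ against label-free adversaries. This is also why Theorem~\ref{thm:opt} involves adversaries who use labels.
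\end{remark}

\subsection{For audits that read the source code}
A \emph{white-box audit} is a polynomial-time algorithm that receives the trainer as a circuit, the coins it used, and $(b,G,Y)$. It is $\delta$-valid if the validity condition holds for every circuit. Such an audit can recognize a particular safe circuit, so a lower bound can only concern a suitable implementation.

\begin{thm}\label{thm:code}
Assume that the decisional Diffie--Hellman problem is hard for polynomial-size circuits. Suppose that $P$, $A$ and $K$ are sampled by circuits of size polynomial in $N$, and that $r_A/N\to\kappa$ in probability. There is a random polynomial-size trainer circuit $A'$ with the following properties.
\begin{enumerate}
\item With probability at least $1-2^{-N}$, the laws $A'(\cdot|x)$ and $A(\cdot|x)$ are within $2^{-N}$ in total variation for every membership vector $x$.
\item On $A'$, every white-box audit that is $\delta$-valid for the log score satisfies $\limsup\prob(C<\min\{\kappa,H(p)\}-\epsilon)\le\delta$ for all $\epsilon>0$.
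\end{enumerate}
\end{thm}
\begin{proof}
Appendix~\ref{pf:code}.
\end{proof}

\section{Learning the Student from Shadow Models}

The Bayes student depends on the trainer, which the auditor does not know. This leaves a possible gap: an audit might establish from a few runs that a good student exists, although finding one takes exponentially many. For shadow-model audits we determine the size of this gap. A \emph{shadow run} is an independent pair $(b',G')$ with $b'\sim P$ and $G'\sim A(\cdot|b')$.

\begin{thm}\label{thm:learn}
Let $\cG$ and $\cY$ be finite, with $B=\log|\cG|>0$. Consider any shadow-model audit with $T$ runs that is $\delta$-valid for the log score, or for the square score with $p=1/2$. There is a randomized rule that maps
\[
T'=\big\lceil(T+1)^2B/\eta^2\big\rceil
\]
further shadow runs to a student $\pi$ such that, for every trainer,
\[
\prob\big(C\ge\psi(b,r_\pi-\log2)\big)\ge1-\delta-2\eta.
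\]
\end{thm}
\begin{proof}
Appendix~\ref{pf:learn}.
\end{proof}
The rule depends on the audit but not on the trainer. Hence one distillation procedure satisfies \eqref{eq:compare} for all trainers, with $\Lambda+\log2$ in place of $\Lambda$. The proof combines Theorem~\ref{thm:opt}, the minimax theorem, and the entropy argument behind finite de Finetti theorems \citep{bh,bgk}. It gives no useful bound on the rule's running time.

Both factors in $T^2B$ are needed, and they are needed together.

\begin{thm}\label{thm:tight}
For each $\delta\in(0,1)$ there is a constant $a_\delta$ with the following property. Let $k\ge1$ and $\beta\ge a_\delta$ be integers, let $\cG=\cY=[k]\times\{0,1\}^\beta$, and let $Y=G$. There are a family of trainers and a shadow-model audit with $T\le a_\delta\sqrt k$ runs, $\delta$-valid for the log score, such that:
\begin{enumerate}
\item on the family, the audit always outputs $C\le\log(a_\delta k\beta)/N$;
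\item every student learned from at most $k\beta/20$ shadow runs has $r_\pi\ge\beta/4$ with probability at least $1/2$ on some trainer in the family.
\end{enumerate}
\end{thm}
\begin{proof}
Appendix~\ref{pf:tight}.
\end{proof}
Take $p=1/2$, $N=\beta\to\infty$ and $\log k=o(\beta)$. Then $T^2B=O(k\beta)$. For fixed $\delta+2\eta<1/2$, the conclusion of Theorem~\ref{thm:learn} therefore requires $\Omega(T^2B)$ runs. A related gap between estimating an entropy and compressing to it was found by \citet{jiao}.

\section{Examples}

\subsection{Accessible synthetic datasets}
The expected regret in Algorithm~\ref{alg} is $\sum_{j\le m}\E\,\mathrm{KL}(G\|\pi_j(\cdot|Y_{<j}))$, the area under the student's learning curve. Suppose the $j$th term is at most $aj^{-\gamma}$, with $a$ and $0<\gamma<1$ fixed. Since $\prob(r_\pi<-t)\le e^{-t}$, the positive part of the regret has mean at most $am^{1-\gamma}/(1-\gamma)+1$. For $p=1/2$, the certified advantage then tends to zero whenever $m=o(N^{1/(1-\gamma)})$. A certified release can thus be much larger than the real dataset.

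\subsection{Accessible models}
If the weights are published, then $e^{-r_A}$ is the probability that an independent shadow run reproduces them exactly. By Theorem~\ref{thm:gen}, a nontrivial certificate requires this probability to be at least $e^{-h(b)-\Lambda}$, outside an event of probability $\delta+\eta$. The same applies to an audit that sees only the synthetic dataset from each run, by treating that dataset as the model. Such an audit needs the entire dataset to be compressible to about $NH(p)$ nats.

\subsection{A private generator that audits cannot certify}
Let $p=1/2$ and $z_i\in\mathbb R^N$ with $\|z_i\|\le1$. The trainer outputs the generator $\mathcal N(\theta,I)$, where $\theta=\frac2N\sum_{i\in S}z_i+\sigma\xi$, $\xi\sim\mathcal N(0,I)$ and $\sigma=N^{-3/4}$. One membership moves the mean of $\theta$ by at most $2/N$. Hence every adversary has expected advantage at most $N^{-1/4}$, and $I(b;G)\le\sqrt N/2$.

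Release $m=\lceil\tau/\sigma^2\rceil$ samples for a fixed $\tau>0$. The regret $r_A$ is the information density of $(G,Y)$ given $b$ plus that of $(b,Y)$. The first is a sum of $N$ independent terms with mean $\frac12\log(1+m\sigma^2)$ and variance below one. The second has expected absolute value at most $I(b;Y)+2=o(N)$. So $\kappa=\frac12\log(1+\tau)$.

By Corollary~\ref{cor}, the certifiable advantage is the positive solution of $\varphi(\alpha)=\frac12\log(1+\tau)$ for $\tau<3$, and is $1$ for $\tau\ge3$. A proof about a trusted trainer can therefore establish privacy that no subexponential black-box audit can.

\section{Conclusion and Remarks}
We return to the hospital, which relies on black-box auditing and splits its pool at random.
\begin{itemize}
\item Its weights can be certified only if they are compressible to about $NH(p)$ nats.
\item The number of samples it can certify is set by the regret of the best student. Asymptotically, certification ends when that regret reaches $NH(p)$.
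\item Any student gives it a valid bound to report. The best student gives an essentially optimal bound for the log and square scores.
\end{itemize}
Several limits remain. The certificates control averages over records and do not bound each person's risk. Theorem~\ref{thm:learn} does not cover adaptive audits. We have run no experiments, and how close efficient students come to the Bayes student on current generators is open.

\appendix
\section{Detailed Proofs}
By the chain rule, a deterministic adversary for the log score is the same thing as a family of distributions $q(\cdot|y)$ on $\{-1,1\}^N$. Its score satisfies $N\,\Log=h(b)+\log q(b|Y)$. The lemmas used below are in Appendix~\ref{aux}.

\subsection{Proof of Theorem~\ref{thm:cert}}\label{pf:cert}
\begin{proof}
Condition on the student and on the adversary's coins. Then
\[
\E\,\frac{q(b|Y)\,\pi(Y)}{P(b)\,K(Y|G)}\le\sum_x\int A(dg|x)\int q(x|y)\,\pi(y)\,dy=1.
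\]
The random variable on the left is $\exp(N\,\Log-r_\pi)$. Markov's inequality and $q\le1$ give part 1.

For part 2, Lemma~\ref{lem:conv}(a) turns each prediction $f_i$ into a distribution $q_i$ so that $\Sq\le2\,\Log$. Apply part 1 and the bound $\Sq\le1$.

For part 3, turn a guessing adversary into a probabilistic one as follows. If the current guess was made in $n$ earlier rounds, and $j$ of those records were members, predict membership with probability $(j+1)/(n+2)$. Suppose a guess is made $n$ times in total, with $j$ members. The probabilities assigned to the true labels in these rounds multiply to
\[
\frac{j!\,(n-j)!}{(n+1)!}\ge\frac1{n+1}\Big(\frac jn\Big)^j\Big(1-\frac jn\Big)^{n-j}.
\]
Divide by $p^j(1-p)^{n-j}$, take logarithms, and add over the two possible guesses. This gives $N\,\Log\ge NJ_p(c)-2\log(N+1)$. Apply part 1.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}\label{pf:opt}
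\begin{proof}
Let $L=\lceil(T+1)^2/\eta\rceil\le2(T+1)^2/\eta$. Draw a table of independent models $g_{x,s}\sim A(\cdot|x)$, for $x\in\{-1,1\}^N$ and $s\in[L]$. Each table defines a trainer, which on input $x$ draws a uniform seed $s$ and returns $g_{x,s}$. Run the experiment and the audit with this trainer, and write $\prob'$ for probabilities averaged over the table. The function $r_A$ of $(G,Y)$ is still defined using $A$.

\emph{The audit cannot see the change.} The $T+1$ seeds are distinct except with probability $\binom{T+1}2/L\le\eta/2$. Condition on any distinct seeds. Each call reads a new column, which is independent of everything seen so far and hence of that call's input $x$. Its output therefore has conditional law $A(\cdot|x)$. So the laws of $(b,G,Y,C)$ under $\prob$ and $\prob'$ are within $\eta/2$ in total variation.

\emph{The new trainer leaks.} Take the adversary $q$ of Lemma~\ref{lem:table} with $\gamma=\eta/2$, and put $u=h(b)-r_A+\Lambda$. Since $2L/\eta\le e^\Lambda/2$, with $\prob'$-probability at least $1-\eta/2$ we have
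\[
1/q(b|Y)\le1+e^u/2\le\max\{2,e^u\}.
\]
On this event $N\,\Log\ge\min\{h(b)-\log2,\ r_A-\Lambda\}$. For $p=1/2$, Lemma~\ref{lem:conv}(b), applied in each round, gives an adversary with $\Sq\ge\Log/\log2$. In both cases the score is at least $\psi(b,r_A)$.

The audit is valid for the trainer and adversary defined by each fixed table. Averaging over tables gives $\prob'(C<\psi(b,r_A))\le\delta+\eta/2$. This event depends only on $(b,G,Y,C)$, so its probability under $\prob$ is at most $\delta+\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}\label{pf:gen}
\begin{proof}
Take $L$ as above. Let $\mu$ be the product of the uniform law on $[L]$ and the marginal law of $(G,W)$. Define probability densities with respect to $\mu$ by
\[
f_{x,s}(s',g,w)=L\,\mathbb I(s'=s)\,\frac{\prob(b=x\mid g,w)}{P(x)},\qquad
f'_y(s',g,w)=\frac{K(y|g)}{\pi_A(y)}.
\]
The second is defined for $\pi_A$-almost every $y$, which suffices. Draw the Poisson process of Lemma~\ref{lem:pml}. Given the process, define a trainer and a label-free adversary. On input $x$, the trainer draws a uniform seed $s$ and returns the model coordinate of $U[f_{x,s}]$. On input $y$, the adversary returns the last coordinate of $U[f'_y]$.

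Run the experiment and the audit, and write $\prob'$ for the law averaged over the process. In the actual run, write $U[f_{b,s}]=(s,G,W)$. Given $b$, the pair $(G,W)$ has law $A(\cdot|b)\times V(\cdot|b)$. Calls with different seeds use disjoint parts of the process, which are independent. As in Appendix~\ref{pf:opt}, the laws of $(b,G,W,Y,C)$ under $\prob$ and $\prob'$ are within $\eta/2$.

Apply Lemma~\ref{lem:pml} with $X=(b,s)$. Given $(b,s,G,W,Y)$, the adversary's guess differs from $W$ with probability at most $Le^{\iota-r_A}$. When $r_A\ge\iota+\Lambda$, this is at most $Le^{-\Lambda}\le\eta/4$. When the guess equals $W$, its score is $\ell(c(W,b))$. Validity for each fixed process gives
\[
\prob'\big(C<\ell(c(W,b)),\ r_A\ge\iota+\Lambda\big)\le\delta+\eta/4.
\]
Passing to $\prob$ adds at most $\eta/2$. For $W=b$ we have $\iota=h(b)$ and $\Adv=1$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}\label{pf:cor}
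\begin{proof}
Take $\eta=1/N$, so that $\Lambda=o(N)$. In probability, $h(b)/N\to H(p)$ and $|S|/N\to p$. Part 1 follows from Theorems~\ref{thm:cert} and~\ref{thm:opt}.

Use the Bayes student in step 2 of Algorithm~\ref{alg}. By compactness and continuity, the output is at most $\ell^*(\kappa)+\epsilon$ with probability tending to one. This does not use the condition on $I(b;G)$. A confusion matrix with $\TP+\FN=p$ and $\Adv=1$ has $J_p=H(p)$, so the bound is below $1$ for the advantage when $\kappa<H(p)$ and $\epsilon$ is small. The case $\kappa>H(p)$ follows from the last statement of Theorem~\ref{thm:gen}. This proves part 2 and the upper bound in part 3.

For the lower bound, mix a maximizer in the definition of $\ell^*(\kappa)$ with a small amount of the confusion matrix of independent guessing, which has $J_p=0$. By convexity and continuity we obtain $c$ with $\TP+\FN=p$, $J_p(c)<\kappa$ and $\ell(c)>\ell^*(\kappa)-\epsilon$. Choose $V$ so that the pairs $(b_i,W_i)$ are independent with law $c$. Then $c(W,b)\to c$ in probability. By Bayes' rule,
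\[
\iota=\log\frac{\prob(b|G)}{P(b)}+\log\frac{V(W|b)}{\prob(W)}+\log\frac{\prob(W)}{\prob(W|G)}.
\]
The first term has mean $I(b;G)$ and its negative part has mean at most $1$. Its positive part therefore has mean $o(N)$. The second term divided by $N$ tends to $I(b_1;W_1)=J_p(c)$. The exponential of the third has mean at most $1$. Hence $\prob(r_A\ge\iota+\Lambda)\to1$, and Theorem~\ref{thm:gen} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:code}}\label{pf:code}
\begin{proof}
Write the circuit for $A$ as $A(x;\omega)$, with coins $\omega\in\{0,1\}^\nu$. Draw $F$ on $\{0,1\}^{\nu+6N}$ from the injective distribution of Lemma~\ref{lem:lossy}. Let $\chi$ be a polynomial-size hash function with pairwise independent uniform values in $\{0,1\}^\nu$, such as a random affine map over $\mathbb F_2$. Define
\[
A'(x;s)=A\big(x;\chi(x,F(s))\big).
\]
For each $x$, Lemma~\ref{lem:lhl} bounds the expected total variation distance between $A'(\cdot|x)$ and $A(\cdot|x)$ by $2^{-3N}$. Summing over $x$ and applying Markov's inequality gives part 1.

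Now draw $F$ from the lossy distribution instead, and condition on it. The models $g_{x,v}=A(x;\chi(x,v))$, for $v$ in the image of $F$, form a table with pairwise independent entries and $e^{o(N)}$ columns. The trainer reads the entry $(b,F(s))$, whose position is independent of the table. Averaged over $\chi$, the triple $(b,G,Y)$ has its original law. Lemma~\ref{lem:table} with $\gamma=1/N$ gives an adversary with $N\,\Log\ge\min\{h(b),r_A\}-o(N)$, except with probability $1/N$.

By validity, $\prob(C<t)\le\delta+o(1)$ for every rational $t<\min\{\kappa,H(p)\}$. Given $F$, a polynomial-size circuit can draw $\chi$, simulate the run and the audit, and test whether $C<t$. So this probability changes by $o(1)$ when $F$ is injective. This gives part 2.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learn}}\label{pf:learn}
\begin{proof}
\emph{Reduction to a prior on trainers.} There is a finite set $\Pi$ of distributions on $\cY$ such that every distribution $\pi$ has some $\pi'\in\Pi$ with $\pi'\ge\pi/2$. To construct it, round each $\pi(y)$ up to a multiple of $1/|\cY|$ and normalize. The rounded mass is at most $2$.

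There are finitely many deterministic rules that map $T'$ shadow runs to $\Pi$. Define the loss of a rule on a trainer as $\prob(C<\psi(b,r_\pi-\log2))$. We show below that, for every finitely supported prior on trainers, some rule has average loss at most $\delta+2\eta$. The minimax theorem then gives, for each finite set of trainers, a mixture of rules with loss at most $\delta+2\eta$ on all of them. The simplex of mixtures is compact and each constraint is closed, so one mixture works for every trainer.

\emph{Making the runs nearly independent.} Draw $A$ from the prior, and let $X_t=(b^{(t)},G^{(t)})$, $t\ge1$, be independent runs of $A$. Put
\[
\bar A_t=\E[A\mid X_1,\dots,X_t],\qquad H_t=H\big(G^{(t+1)}\mid b^{(t+1)},X_1,\dots,X_t\big)\in[0,B].
\]
Then $\bar A_t$ is a trainer. Given $X_1,\dots,X_t$, each later run has the law of a run of $\bar A_t$. Let $D_t$ be the expected relative entropy of the conditional law of $(X_{t+1},\dots,X_{t+T+1})$ with respect to the law of $T+1$ independent runs of $\bar A_t$. Each new membership vector is independent of the past, so the chain rule gives $D_t=\sum_{j=0}^T(H_t-H_{t+j})$. The sum over $t$ telescopes:
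\[
\sum_{t=0}^{T'-1}D_t=\sum_{j=0}^T\sum_{t=0}^{j-1}(H_t-H_{T'+t})\le\frac{T(T+1)}2B.
\]
Fix $t<T'$ with $D_t\le\eta^2/2$. By the inequalities of Pinsker and Jensen, the expected total variation distance between the two laws is at most $\eta/2$.

\emph{The rule.} From the first $t$ of its runs, the rule computes $\bar A_t$ and outputs $\pi\in\Pi$ with $\pi\ge\pi_{\bar A_t}/2$. The actual run $(b,G)$ and the audit's $T$ runs have the conditional law of $(X_{t+1},\dots,X_{t+T+1})$. Replace them by independent runs of $\bar A_t$, which changes the average loss by at most $\eta/2$. We have $r_\pi-\log2\le r_{\bar A_t}$, and $\psi$ is nondecreasing in $r$. Theorem~\ref{thm:opt}, applied to $\bar A_t$, therefore bounds the loss after the replacement by $\delta+\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}\label{pf:tight}
\begin{proof}
Put $n=2^\beta$, $M=64\beta$ and $s=\lfloor\beta/4\rfloor$. For large $\beta$ there is a graph on $\{0,1\}^\beta$ with two properties:
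\begin{enumerate}
\item[(i)] for all vertex sets $X,X'$ of size $M$, at least a quarter of the pairs in $X\times X'$ are adjacent;
\item[(ii)] every set of at most $s$ vertices has at least $\sqrt n$ other vertices adjacent to none of its members.
\end{enumerate}
To see this, include each edge independently with probability $1/2$. The count in (i) is a weighted sum of edge indicators with mean at least $(M^2-M)/2$, and its squared weights sum to at most $2M^2$. By Hoeffding's inequality, (i) fails with probability at most $n^{2M}e^{-M^2/25}=o(1)$. The count in (ii) is binomial with mean at least $n^{3/4}/2$. By the Chernoff bound, (ii) fails with probability at most $(n+1)^se^{-n^{3/4}/16}=o(1)$.

A distribution with all masses at most $1/M$ is a mixture of uniform distributions on sets of size $M$. By (i), two independent draws from it are adjacent with probability at least $1/4$.

\emph{The audit.} Say that models $(j,x)$ and $(j',x')$ \emph{conflict} if $j=j'$ and $x,x'$ are adjacent. Draw $\lceil8\log(1/\delta)\rceil$ batches of $\lceil64\sqrt k/\delta\rceil$ shadow models. Output $C=\infty$ if two of them conflict, and $C=\frac1N\log(8kM/\delta^2)$ otherwise.

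\emph{Validity.} Fix any trainer and let $\mu$ be the law of $G$. Call $g$ \emph{light} if $\mu(g)<\delta/(4kM)$. Suppose first that the light models have mass at most $\delta/2$. Then the student $\mu$ has regret at most $\log(4kM/\delta)$, except with probability $\delta/2$. Theorem~\ref{thm:cert} at level $\delta/2$ gives validity.

Otherwise, call $(j,x)$ \emph{useful} if it is light and the light models with first coordinate $j$ have mass at least $\delta/(4k)$. Useful models have total mass at least $\delta/4$. Given that a model is useful and given $j$, each value of $x$ has probability at most $1/M$.

Let $t=\lceil2\sqrt k\rceil+1\le4\sqrt k$. The waiting time for $t$ useful models has mean at most $16\sqrt k/\delta$, so a batch contains $t$ of them with probability at least $3/4$. The uniform distribution on $[k]$ maximizes the probability that $t$ independent draws are distinct. So the first coordinates of $t$ useful models are distinct with probability at most $e^{-t(t-1)/(2k)}<1/4$. Thus, with probability at least $1/2$, a batch contains two useful models with the same first coordinate.

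Condition on which models are useful and on their first coordinates. The first such pair then conflicts with probability at least $1/4$. Each batch therefore contains a conflict with probability at least $1/8$, and $\prob(C<\infty)\le\delta$.

\emph{The family.} For each $j\in[k]$, independently choose a uniform ordered tuple $(x_{j,1},\dots,x_{j,s})$ of distinct, pairwise nonadjacent vertices. Such tuples exist by (ii). The corresponding trainer ignores its input and returns $(j,x_{j,l})$ for a uniform index $(j,l)$. Its models never conflict, which proves part 1.

For large $\beta$ we have $k\beta/20\le ks/4$. So with probability at least $3/4$, the index $(j,l)$ of the actual run occurs in none of the student's runs. Condition on such indices, on all other tuple entries and on the student's coins. This fixes $\pi$, while $x_{j,l}$ remains uniform on at least $\sqrt n$ vertices by (ii). Hence $\pi(Y)$ has conditional mean at most $n^{-1/2}$, and $\pi(Y)\le4n^{-1/2}$ with conditional probability at least $3/4$. In total, $r_\pi\ge(\beta/2-2)\log2\ge\beta/4$ with probability at least $9/16$. Averaging over the family gives part 2.
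\end{proof}

\section{Auxiliary lemmas and theorems}\label{aux}

The first lemma converts between scores, in the manner of \citet{vovk}.
\begin{lemma}\label{lem:conv}
(a) For each $f\in[-1,1]$ there is a distribution $q$ on $\{-1,1\}$ with $1-(x-f)^2\le2\log(2q(x))$ for both $x$.
(b) For each such distribution $q$ there is $f\in[-1,1]$ with $1-(x-f)^2\ge\log_2(2q(x))$ for both $x$.
\end{lemma}
\begin{proof}
For (a), take $q(x)=e^{fx}/(2\cosh f)$ and use $\log\cosh f\le f^2/2$.

For (b), assume by symmetry that $q(1)\ge1/2$, and put $f=1-\sqrt{\log_2(1/q(1))}\in[0,1]$. Equality holds at $x=1$. At $x=-1$ the claim reads
\[
1\le2^{-(1-f)^2}+2^{-(1+f)^2}=2^{-f^2}\cosh(2f\log2).
\]
The logarithm of the right side is concave in $f^2$, because $\tanh(t)/t$ decreases for $t>0$. It equals $0$ at $f=0$ and $\log(17/16)$ at $f=1$, so it is nonnegative in between.
\end{proof}

\begin{lemma}\label{lem:table}
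Let $g_{x,t}\sim A(\cdot|x)$, for $x\in\{-1,1\}^N$ and $t\in[L]$, be pairwise independent. Let $(b,s)$ be independent of this table, with $b\sim P$ and $s\in[L]$. Put $G=g_{b,s}$, draw $Y\sim K(\cdot|G)$, and let $q(x|y)$ be proportional to $P(x)\sum_tK(y|g_{x,t})$. With probability at least $1-\gamma$,
\[
1/q(b|Y)\le1+(L/\gamma)\,e^{h(b)-r_A}.
\]
\end{lemma}
\begin{proof}
Let $Z=\sum_{x\ne b}P(x)\sum_tK(Y|g_{x,t})$. The unnormalized weight of $b$ is at least $P(b)K(Y|G)$, which is positive almost surely. So $1/q(b|Y)\le1+Z/(P(b)K(Y|G))$. Given $(b,s)$, each entry $g_{x,t}$ with $x\ne b$ is independent of $(G,Y)$. Therefore $\E[Z\mid b,s,G,Y]\le L\pi_A(Y)$, and Markov's inequality gives the claim.
\end{proof}

\begin{lemma}[Poisson matching; \citealp{li}]\label{lem:pml}
Let $\mu$ be a probability measure, and let $\{(u_j,t_j)\}$ be a Poisson process whose intensity is $\mu$ times Lebesgue measure on $(0,\infty)$. For a probability density $f$ with respect to $\mu$, let $U[f]$ be the point $u_j$ that minimizes $t_j/f(u_j)$. Then $U[f]$ has density $f$. Let $f_x$ and $f'_y$ be measurable families of densities. Suppose that $X$ is independent of the process, $U=U[f_X]$, and $Y$ is independent of the process given $(X,U)$. Then almost surely
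\[
\prob\big(U[f'_Y]\ne U\mid X,U,Y\big)\le f_X(U)/f'_Y(U).
\]
\end{lemma}

\begin{lemma}[Lossy functions; \citealp{pw}]\label{lem:lossy}
Assume that the decisional Diffie--Hellman problem is hard for polynomial-size circuits. For every input length polynomial in $N$, there are two distributions on polynomial-size circuits $F$ that polynomial-size circuits distinguish only with negligible advantage. Under the first, $F$ is injective. Under the second, its image has size $2^{O(\sqrt N)}$. (This is their construction with security parameter $\lceil\sqrt N\rceil$.)
\end{lemma}

\begin{lemma}[Leftover hashing; \citealp{hill}]\label{lem:lhl}
Let $\chi$ have pairwise independent uniform values in $\{0,1\}^\nu$, and let $v$ be independent of $\chi$ and uniform on a set of size $2^k$. The expected total variation distance between the law of $\chi(v)$ given $\chi$ and the uniform law is at most $2^{(\nu-k)/2}$.
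\end{lemma}

\end{document}
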